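# Shared Filter Ordering on Markov Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the evaluation of overlapping conjunctive queries on a stream whose items are correlated over time. Each filter follows its own finite Markov chain with known transition probabilities. The chains are independent, and evaluating a filter reveals its current state. A plan handles the items in order and may use everything it has observed so far. The best plan therefore solves a partially observable decision problem with exponentially many states.

For m queries of at most d filters each, we give a randomized polynomial-time plan whose expected cost is within a factor O(log d · log(md)) of the best plan. The factor does not depend on the chains, the costs or the length of the stream. Transition probabilities may vary with time, and our plan needs only those announced so far. In that online setting, with n filters and m ≤ n, the resulting O(log² n) ratio is optimal unless NP ⊆ BPP. For stationary streams and polynomially bounded processor loads, we obtain the same ratio for throughput on heterogeneous parallel processors. Plans that ignore earlier items can lose a factor Ω(n/log n), even with one query.

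**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Shared filter ordering, Flow maximization, Restless bandits, Stochastic set cover

## 1. INTRODUCTION

In shared filter ordering, many conjunctive queries draw on a common pool of expensive filters. For every stream item, a plan must evaluate enough filters to decide all the queries. Liu, Parthasarathy, Ranganathan and Yang [20] asked how fast a stream a given set of processors can sustain. They showed that an approximation algorithm for the expected cost of one item yields essentially the same approximation for throughput.

Their formulation routes each item through an evaluation tree chosen without regard to earlier items. This loses nothing when items are independent. But in video and sensor streams neighboring items are similar, and systems exploit this [15]. A filter that rejected the last item will probably reject the next one. An evaluation thus both decides queries now and informs later choices.

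The effect can be almost as large as the number n of filters. In Proposition 14, every plan that ignores earlier items loses a factor Ω(n/log n). So does the plan that updates its beliefs exactly and then minimizes the cost of the current item. A good plan must explore, and the value of exploring one filter depends on what is known about all the others.

*Our main result is that the best history-dependent plan can be approximated within a polylogarithmic factor whenever the filters follow independent Markov chains.* We assume that transition probabilities are known, that an evaluation reveals the state of the chain, and that plans handle items in order. The chains need not be two-state, reversible, aperiodic or rapidly mixing. For m queries of at most d filters each, we prove the following.

- **Cost.** There is a polynomial-time plan with ratio O(log d · log(md)) (Theorem 10). It is online: it learns the transition probabilities for an item only when that item arrives, while the optimum knows them all in advance.
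- **Other goals.** A simpler plan has ratio d (Theorem 11). For monotone submodular goals with values in {0,…,Q}, we get ratio O(log n · log(nQ)) in time polynomial in the input and Q (Theorem 12).
- **Throughput.** For stationary streams and polynomially bounded loads, the ratios of Theorems 10 and 11 carry over to flow maximization, up to a factor 1+τ for any τ > 0 (Theorem 13).
- **Optimality.** Unless NP ⊆ BPP, no polynomial-time online plan has ratio o(log² n), even when m ≤ n (Theorem 16).

The last bound uses time-varying chains. For stationary chains we have only the logarithmic hardness inherited from set cover, and we leave that gap open.

### 1.1 Related Work

Throughput maximization for one query is due to Kodialam [18] and Condon et al. [6]. Section 7 uses the virtual costs of Liu et al. [20]. The cost of one item with shared independent filters was studied in [22, 21], and logarithmic ratios follow from stochastic submodular cover [14, 13]. Correlation within one item is treated in [3, 23, 9]. Babu et al. [3] also track drifting statistics, but their guarantee is relative to a fixed order once the statistics are stable. We know of no earlier polylogarithmic guarantee against history-dependent plans, even for one query over two-state filters.

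Our problem is a restless bandit problem [26] with covering constraints. General restless bandits are PSPACE-hard [24]. The closest positive result is that of Guha, Munagala and Shi [10]. They give constant ratios for maximizing reward from bursty two-state chains, and from a class of monotone bandits, when the number of simultaneous plays is limited. They decouple the arms with one Lagrange multiplier. We must meet many covering constraints at every step and in every realization, so our multipliers are random and are generated during the run. The Markovian price of information [11] allows covering constraints, but its chains move only when played.

Several ingredients have known ancestors. Raising dual prices adaptively follows Deshpande, Hellerstein and Kletenik [7] and, before them, Bar-Yehuda and Even [4]. Exponentially growing purchase probabilities and logarithmic oversampling come from online set cover [2] and its leasing and submodular variants [1, 12]. Lemma 5 is in the spirit of prediction without loss [16]. The lower bound adapts a construction of Feige and Korman [19]. The new parts are the probing rule for a hidden Markov trajectory and the way such rules are combined.

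## 2. PRELIMINARIES

### 2.1 Problem Formulation

The stream has items t = 1,…,T. Filter i ∈ {1,…,n} has a cost c_i > 0 and a finite set of states, each labeled *true* or *false*. Its state on item t is X_i(t). The state X_i(0) is known, and X_i(t) is drawn from X_i(t−1) using a transition matrix that may depend on t. The first matrix can encode any initial distribution. The chains are independent and unaffected by evaluations. All input numbers are rational.

Evaluating i on item t costs c_i and reveals X_i(t). With two states this is an ordinary Boolean filter. Further states can represent, for example, a quantized classifier score.

Each item has at most m queries. Each query is a conjunction of at most d filters, where d ≥ 2. As in [20], a query is *decided* on an item once all its filters have been evaluated on that item, or one has been evaluated and found false.

A *plan* evaluates filters on item t until all queries are decided, and then moves to item t+1. Its choices may depend on all earlier results and on private coins. The matrices and queries are fixed before the run. A plan is *online* if it learns those of item t only on reaching that item.

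**DEFINITION 1.** *The min-cost problem asks for a plan of minimum expected total cost. OPT is the minimum over all plans, online or not. A plan has ratio ρ if its expected cost is at most ρ·OPT.*

An instance is *stationary* if it has a fixed nonempty set of queries and each chain is time-homogeneous with X_i(1) in a stationary distribution. Suppose there are P processors, and a plan also chooses a processor for each evaluation. Evaluating i on processor k occupies it for time ℓ_{ik}, which is ∞ if k does not host i. Every filter is hosted somewhere. We scale the finite values to lie in [1,Λ].

**DEFINITION 2.** *On a stationary instance, the congestion of a plan over T items is the largest expected load of a processor, divided by T. Its flow is the reciprocal of its limiting congestion. If λ_T is the least congestion over T items, the maximum flow is r\* = 1/liminf_T λ_T.*

### 2.2 Covering Formulation

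For each query q and filter h ∈ q, create an *obligation* (q,h) with *scope* q. Filter i in state a *meets* (q,h) if i = h, or if i ∈ q and a is false. A query is decided exactly when each of its obligations is met by an evaluated filter.

We use only three facts:

- An item has at most M = md obligations.
- An obligation can be met only by the at most d filters in its scope.
- In every joint state, each obligation is met by some filter.

Our cost bounds therefore hold for repeated stochastic set cover in general.

## 3. THE APPROACH IN BRIEF

The algorithm rests on four observations.

First, prices separate the filters. We put prices on unmet obligations, and imagine that a filter earns the price of an obligation when it is evaluated and meets it. The optimum meets every obligation, so its filters together earn all the prices. If no strategy for a single filter can earn much more than γ times its cost, the total price is O(γ)·OPT.

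Second, one evaluation makes up for any number of missed ones. By the Markov property, the present state says everything that past states say about the future. A filter that has fallen behind a complicated exploration strategy can catch up at cost c_i.

Third, exploration can pay for itself. Each filter has an agent that reinvests its expected earnings in a higher probability of probing, starting from a small subsidy. When a profitable opportunity appears, this probability grows exponentially. The agent then competes with every strategy whose probes cost γ = O(log d) times as much.

Fourth, prices should ignore the agents' random probes. We stop raising a price once the agents are expected to meet the obligation O(log(md)) times. Because prices do not react to their probes, the agents remain independent, and one of them succeeds with high probability. Prices react only to occasional *published* evaluations, whose cost is also covered by the agents' earnings.

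## 4. SFP ALGORITHM

We call the algorithm Self-Financing Probes (SFP). Its parameters are

ε = 1/d, γ = 2⌈log₂ d⌉ + 2, K = max{M,d}, L = 5⌈log₂ K⌉.

### 4.1 The One-Filter Game

A *game* has a chain X, a cost c ≥ 1 and a list of positions 0,1,…,N. Position k carries an item t_k, with t_0 ≤ t_1 ≤ ⋯. Each position k ≥ 1 also carries a reward function r_k from states to [0,1]. Write Z_k = X(t_k).

The player passes through the positions in order. A *probe* at k reveals Z_k and collects r_l(Z_l) at every later position l with t_l = t_k. Each reward can be collected only once. The game starts with a free probe at position 0.

Consider a player who knows the list up to N and has just had a free probe at s showing state a. Let V_N(s,a) be the largest expected profit it can make on positions s+1,…,N when each probe costs γc. For fixed (s,a), put

$$R_N(s,a)=\sum_{s<l\le N,\ t_l=t_s} r_l(a),\qquad W(k,N)=\mathbf E[V_N(k,Z_k)\mid Z_s=a].$$

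A second probe on the same item is useless. Choosing the next probe therefore gives

$$V_N(s,a)=R_N(s,a)+\max\Big\{0,\ \max_{k\le N:\ t_k>t_s}\big(W(k,N)-\gamma c\big)\Big\}.\tag{1}$$

By the Markov property, (1) also holds if a probe at k reveals the whole trajectory up to item t_k. This extra information thus leaves V unchanged. The *value* of the game is V_N(0,Z_0).

The *agent* is the following player, who pays only c per probe. After a probe at s showing a, it draws the position κ of its next probe using fresh coins. Write μ_k = Pr[κ = k] and F_k = Pr[κ ≤ k]. We set μ_k = 0 if t_k = t_s, and otherwise

$$\mu_k=\min\Big\{1-F_{k-1},\ \frac1c\Big[\varepsilon(1-F_{k-1})+\sum_{s<l<k}\mu_l\big(W(l,k)-W(l,k-1)\big)\Big]\Big\}.\tag{2}$$

The first term in the bracket is the subsidy. The second is the new profit attributed to probes the agent might already have made. Since μ_k depends only on positions up to k, the agent can play while the list grows.

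### 4.2 Prices and Levels

Scale the costs so that the smallest is 2. To handle arbitrary costs, we use levels j = 0,1,…,⌈log_K max_i c_i⌉. Level j works with the filters

I_j = { i : K^j < c_i ≤ K^{j+3} }.

It keeps one game for each i ∈ I_j, with c = c_i/K^j. The first game starts at item 0. Every paid probe by an agent is a real evaluation on the current item.

Level j *publishes* i by evaluating it on the current item and announcing the state to levels j and higher. The games of i at these levels end, and new ones start from the announced state.

For an obligation u of the current item, let g_i(u) be the probability that the agent in the current game of i has probed this item and seen a state meeting u. This probability is computed within the game, treating its list as fixed and ignoring what the agent actually did. Put g(u) = Σ_{i∈I_j} g_i(u).

**Algorithm 1: SFP on item t.** Let U_0 contain all obligations of the item, and let the other sets U_j be empty. For j = 0,1,… do the following, breaking ties by a fixed rule.

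1. While some u ∈ U_j is not met by a publication on this item, has g(u) < L, and has received fewer than K² ticks at this level:
   - (a) Give u a *tick*. That is, for each i ∈ I_j in the scope of u, append a position to the game of i. Its item is t, and its reward is the indicator that the state meets u.
   - (b) Let these agents act on their new positions.
   - (c) Publish every i ∈ I_j whose game now has value at least c_i/K^j.
2. For each u ∈ U_j not met by a publication on this item:
   - (a) If u received K² ticks, evaluate all filters in its scope of cost at most K^{j+1}. If none meets u, put u in U_{j+1}.
   - (b) Otherwise, if no probe at this level met u, evaluate all filters in its scope of cost at most K^{j+3}. If none meets u, put u in U_{j+3}.

Repeated evaluations on one item are answered from a cache, although our analysis charges for them.

Step 2 maintains the following invariant:

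$$\text{no filter of cost at most }K^j\text{ meets an obligation in }U_j.\tag{3}$$

Some filter meets each obligation, so no obligation reaches a level with K^j ≥ max_i c_i. Hence SFP always decides every query.

## 5. ANALYSIS OF SFP

We first analyze one game with a fixed list. In the next two lemmas, (s,a) is fixed.

**LEMMA 3.** *For s < k ≤ l ≤ N, we have W(k,k) = 0 and 0 ≤ W(k,N+1) − W(k,N) ≤ 1. Moreover,*

$$W(k,l)+W(l,N)-\gamma c\ \le\ W(k,N)\ \le\ W(k,l)+W(l,N).\tag{4}$$

PROOF. An extra position adds a reward in [0,1], which gives the first claims. For the lower bound in (4), play optimally up to l, probe at l, and play optimally from there. For the upper bound, split the profit of an optimal player at l. The first part has expectation at most W(k,l). The second is at most what a player could make after a free probe at l revealing the whole trajectory so far, which is W(l,N). □

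Summing (2) over s < k ≤ N gives the self-financing inequality

$$D_N:=\mathbf E\big[\mathbf 1_{\kappa\le N}\,(W(\kappa,N)-c)\big]+\varepsilon\,\mathbf E[\min(\kappa,N)-s]\ \ge\ 0.\tag{5}$$

Next we show that the agent never waits through a large opportunity.

**LEMMA 4.** *If t_k > t_s, k ≤ N and F_N < 1, then W(k,N) ≤ (γ−2)c.*

PROOF. Since F_N < 1, the minimum in (2) equals its second argument at positions k+1,…,N. Put

w = 1 − F_k, x_l = F_l − F_k, Δ_l = W(k,l) − W(k,l−1) ∈ [0,1].

Let k ≤ h ≤ N. Sum (2) over positions k+1,…,h and drop the nonnegative terms involving μ_l with l ≤ k. This gives

$$c\,x_h\ \ge\ \varepsilon\sum_{l=k+1}^h (w-x_{l-1})+\sum_{l=k+1}^h\mu_l\,W(l,h).$$

By (4), W(l,h) ≥ Δ_{l+1} + ⋯ + Δ_h, so the last sum is at least Σ_l x_{l−1}Δ_l. Set G_l = εw + (1−ε)x_l. Using Δ_l ≤ 1, we obtain c·x_h ≥ Σ_l G_{l−1}Δ_l. Since ε ≤ 1/2,

$$G_h\ \ge\ \varepsilon w+\frac1{2c}\sum_{l=k+1}^h G_{l-1}\Delta_l .$$

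Induction on h, together with 1+z ≥ 2^z on [0,1], yields

$$w\ \ge\ G_N\ \ge\ \varepsilon w\prod_{l=k+1}^N\Big(1+\frac{\Delta_l}{2c}\Big)\ \ge\ \varepsilon w\,2^{W(k,N)/(2c)}.$$

As w > 0, we get W(k,N) ≤ 2c·log₂(1/ε) ≤ (γ−2)c. □

**LEMMA 5.** *On any fixed list, the agent satisfies*

$$\mathbf E[\text{reward collected}]+\varepsilon N\ \ge\ c\,\mathbf E[\text{number of paid probes}]+V_N(0,Z_0).$$

PROOF. Let A(s,a) be the agent's expected profit on positions s+1,…,N after a probe at s showing a, with probes costing c. We prove A(s,a) ≥ V_N(s,a) − ε(N−s) by backward induction on s. The case s = N is trivial.

Given a, the position κ is independent of the chain. The induction hypothesis therefore gives

$$A(s,a)\ \ge\ R_N(s,a)+\mathbf E\big[\mathbf 1_{\kappa\le N}\big(W(\kappa,N)-c-\varepsilon(N-\kappa)\big)\big]\ =\ R_N(s,a)+D_N-\varepsilon(N-s).$$

By (1) and (5), it remains to show that D_N ≥ v := W(k,N) − γc for each k ≤ N with t_k > t_s. We claim that almost surely

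$$\mathbf 1_{\kappa\le N}(W(\kappa,N)-c)\ \ge\ v+\mathbf 1_{\kappa\le k}(W(\kappa,k)-c).\tag{6}$$

- If κ ≤ k, this is the lower bound in (4).
- If k < κ ≤ N, then F_{κ−1} < 1. Lemmas 3 and 4 give W(k,κ) ≤ (γ−2)c + 1 ≤ (γ−1)c. The upper bound in (4) then gives W(κ,N) − c ≥ v.
- If κ > N, then F_N < 1, and Lemma 4 gives v ≤ 0.

Taking expectations in (6) yields D_N ≥ v + D_k ≥ v. □

In SFP the lists are random, so we must justify treating them as fixed. Fix a level j, and let ω consist of the full trajectories of all filters of cost at most K^j. The *record* is the chronological list of ticks and publications at levels at most j, including published states, and of insertions into U_0,…,U_j.

**LEMMA 6.**

*(i) Given ω and the record up to any point, the current games at level j are independent. In each, the chain and the agent are distributed as if the current list had been fixed in advance.*

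*(ii) Consider the e-th game of a filter i at level j, if it exists, and let t_0 be its starting item. Let H consist of the trajectories of all other filters and the trajectory of i up to t_0. Then H determines the entire list of this game. Given H, the chain and the agent are distributed as if that list had been fixed in advance.*

PROOF. Game values and the numbers g(u) are functions of the record. Step 2(b) passes u upward exactly when no filter of cost at most its threshold meets u, because a successful probe would be such a filter. So insertions into U_0,…,U_j depend only on ω and the earlier record. Levels up to j publish only filters that are in I_j or are described by ω. Thus every entry of the record, except a published state of a filter in I_j, is determined by ω and the earlier entries.

For fixed ω, a possible initial segment of the record therefore occurs exactly when the published states take their recorded values. This event is an intersection of conditions on separate chains, and it involves no agent's coins. The last condition on each chain is at the start of its current game. Independence and the Markov property give (i).

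For (ii), no state of i enters the record while the game lasts, so H determines its list. Once the other trajectories are fixed, t_0 is a stopping time for X_i. The strong Markov property and the freshness of the agent's coins complete the proof. □

Give each tick at level j the price K^j. Let Y be the expected total price of all ticks.

**LEMMA 7.** *The expected cost of probes and publications is at most (L+1)Y.*

PROOF. Work at level j in units of K^j. This level pays for a publication only at the end of a game of value at least c. Apply Lemma 5 to each game, conditionally on H. The expected cost of its probes and publication is at most its expected reward plus ε times its length.

A tick lengthens at most d games, so it contributes at most εd = 1 to the second term. By Lemma 6(i), the expected reward collected from a tick on u, given ω and the preceding record, is g(u) < L. Sum over ticks and levels. □

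Fix an optimal plan 𝒫\*, which we may take to be deterministic.

**LEMMA 8.** *The expected cost of Step 2 is at most Y + 2·OPT.*

PROOF. Step 2(a) costs at most dK^{j+1} ≤ K^{j+2} for an obligation, which is the price of its K² ticks.

An obligation that reaches Step 2(b) has g(u) ≥ L. By Lemma 6(i), the conditional probability that no probe met it is at most ∏_i(1−g_i(u)) ≤ e^{−L} ≤ K^{−5}. On one item, the expected cost of Step 2(b) at level j is thus at most

M · K^{−5} · dK^{j+3} · Pr[U_j ≠ ∅] ≤ K^j · Pr[U_j ≠ ∅].

If U_j ≠ ∅, then by (3) the plan 𝒫\* pays more than K^j on this item. The sum of K^j over such levels is at most twice what 𝒫\* pays. □

**LEMMA 9.** *Y ≤ (3γ+11)·OPT.*

PROOF. Charge each tick to an evaluation by 𝒫\* that meets its obligation. If the tick is at level j, then by (3) the filter i being charged has c_i > K^j.

First suppose c_i > K^{j+3}. All ticks at level j on one item have total price at most M·K²·K^j ≤ K^{j+3}. Summing over such j, an evaluation of i is charged at most 2c_i in this way.

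Otherwise i ∈ I_j. Fix one game of i at level j, condition on H, and use units of K^j. Let N be the length of the game. Its value was below c before its last position, so its final value is at most c+1 ≤ 2c. Positions with item t_0 have zero reward, because ticks are given only to obligations that no publication meets.

Let N\* be the number of items in (t_0,t_N] on which 𝒫\* evaluates i. Let C be the total reward r_l(Z_l) at positions carrying those items. The charge to i from this game is at most C.

We turn 𝒫\* into a player. Whenever 𝒫\* evaluates i on an item t ∈ (t_0,t_N], the player probes the first position whose item is at least t. This is a legal strategy when probes reveal the past trajectory: H and the trajectory up to t_k determine the first item after t_k on which 𝒫\* evaluates i.

The player makes at most N\* probes. It collects all of C except for at most one position on each of N\* items. Since its expected profit is at most the value of the game,

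E[C | H] ≤ 2c + (γc+1)·E[N\* | H].

The first evaluation of i after t_0 is determined by H. So, given H, either N\* = 0 and C = 0 surely, or N\* ≥ 1 surely. In both cases,

E[C | H] ≤ (γ+3)·c·E[N\* | H].

The intervals (t_0,t_N] of successive games are disjoint, and each filter belongs to at most three levels. The total expected charge is therefore at most (3(γ+3)+2)·OPT. □

**THEOREM 10.** *For independent Markov filters whose evaluations reveal their states, SFP is a randomized online plan with ratio O(log d · log(md)). Its running time is polynomial in T and the input size.*

PROOF. By Lemmas 7–9, the expected cost is at most ((L+2)(3γ+11)+2)·OPT.

There are polynomially many levels, and each issues at most K³ ticks per item. Recurrences (1) and (2) compute all values V and all laws μ^{s,a}, where the superscript names the last probe. The probability π(k,b) that an agent probes at k and sees b satisfies

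$$\pi(k,b)=\sum_{s<k}\sum_a\pi(s,a)\,\mu^{s,a}_k\,\Pr[Z_k=b\mid Z_s=a],$$

starting from π(0,Z_0) = 1. An agent probes at most once per item, so each g_i(u) is a sum of these probabilities. All numbers involved are rationals of polynomial length. □

## 6. SHORT QUERIES AND SUBMODULAR GOALS

For small d, it is enough to carry the dual accounts of [4, 7] from one item to the next.

**THEOREM 11.** *In the setting of Theorem 10, there is a deterministic polynomial-time online plan with ratio d.*

PROOF. Each filter has an account, which is reset to zero when the filter is evaluated. While the current item has an unmet obligation u, let p_i be the probability that i meets u, given the last observed state of i. Some p_i is positive. Raise the price of u at unit rate, and credit each account at rate p_i, until some accounts reach their costs c_i. Evaluate those filters and repeat.

The total cost is at most the total credit, which is at most d times the total price.

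Now consider the period from one evaluation of i, on item t_0, to its next evaluation or the end of the stream, on item t′. The first period has t_0 = 0. Condition on H as in Lemma 6(ii). The price increases during the period are then fixed. The expected total increase on obligations met by i equals the final balance of the account, which is at most c_i. None of it is on item t_0.

Moreover, H determines whether 𝒫\* evaluates i in (t_0,t′]. If it does, it pays at least c_i there. If it does not, nothing is charged to i in this period. Charging as in Lemma 9, the expected total price is at most OPT. □

One item on which all filters are false encodes vertex cover in a d-uniform hypergraph. So for constant d, the ratio d is optimal under the Unique Games Conjecture [17].

Now suppose each item has a *submodular goal*, as in [14]. This is a monotone submodular function f on sets of pairs (filter, state), given by a value oracle. It takes values in {0,…,Q}, has f(∅) < Q, and equals Q on the n pairs of every joint state. The plan must observe a set of pairs of value Q.

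**THEOREM 12.** *For submodular goals over n ≥ 2 filters as in Theorem 10, there is a randomized online plan with ratio O(log n · log(nQ)). Its running time is polynomial in T, Q and the input size.*

PROOF. Treat the goal as one obligation whose scope is all the filters. Take d = K = n and L = ⌈log₂(2QK⁵)⌉.

At level j, let ψ_0 contain the pairs published on the current item and the pairs of all filters of cost at most K^j. The latter were evaluated when the goal was passed to this level. If f(ψ_0) = Q, the item is finished. In Step 2, a group of evaluations meets the goal if it has value Q together with ψ_0.

A tick is now specified by a set ψ ⊇ ψ_0 with f(ψ) < Q. Its reward for filter i is

$$r_i(a)=\frac{f(\psi\cup\{(i,a)\})-f(\psi)}{Q-f(\psi)}\in[0,1].$$

Let π_i(a) be the probability that the agent of i has probed the current item and seen a. The tick is *allowed* if Σ_{i∈I_j} Σ_a π_i(a)r_i(a) < L. Step 1 issues allowed ticks, at most K² of them.

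To search for an allowed tick, let each pair (i,a) arrive after an independent exponential time of rate π_i(a). Let ψ_x be ψ_0 together with the pairs that have arrived by time x. A trial succeeds if some ψ_x is allowed. Only the order of arrivals needs to be sampled. If J = 2QK⁷ independent trials fail, leave Step 1.

Lemma 6 holds once the coins of these searches are added to ω and H. Lemma 7 is unchanged. Rewards vanish on ψ_0, and by submodularity they sum to at least 1 over the pairs observed by 𝒫\*. So Lemma 9 holds with each tick charged fractionally according to its rewards.

For Lemma 8, we need the probability of leaving Step 1 through a failed search, with the probes missing the goal, to be at most K^{−5}. We use the comparison argument of [5].

Fix the situation before a search, and let σ be the success probability of one trial. Until the trial succeeds, the deficit Q − f(ψ_x) falls at an expected rate of at least L times itself. Hence

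E[Q − f(ψ_1)] ≤ Q(e^{−L} + σ).

For any set χ, adding the pairs of filter i that arrive by time 1 raises f in expectation by at most Σ_a π_i(a)(f(χ∪{(i,a)}) − f(χ)). This is exactly the expected gain from the agent's real probe. Replace arrivals by real probes one filter at a time, using Lemma 6(i). The expected deficit does not increase. Since f is integral, the probes miss the goal with probability at most Q(e^{−L}+σ).

The search fails with probability (1−σ)^J, independently of the probes, and σ(1−σ)^J ≤ 1/J. There are at most K² searches, and at most one fails. The required probability is therefore at most Qe^{−L} + K²Q/J ≤ K^{−5}. □

## 7. FLOW UNDER ARBITRARY FILTER PLACEMENTS

We now combine our plans with the virtual costs of [20]. The additional point is that short blocks suffice, however slowly the chains mix.

**THEOREM 13.** *Let ρ be the ratio in Theorem 10 or 11, and let τ, δ ∈ (0,1). On a stationary instance, one can compute a plan whose flow is, with probability at least 1−δ, at least r\*/((1+τ)ρ). The preprocessing time and the time per item are polynomial in the input size, Λ, 1/τ and log(1/δ).*

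PROOF. Put λ\* = 1/r\*. Every item needs an evaluation, so λ\* ≥ 1/P. Let B = ⌈2nPΛ/τ⌉.

We first turn a plan for T items into a plan for B items. Choose one of its ⌊T/B⌋ complete blocks uniformly at random. Evaluate all filters on the first real item. Sample a fictitious past leading up to the chosen block, conditioned on the observed state. Simulate the given plan on this past, and continue it on the real items. By stationarity and the Markov property, it behaves as it does on the chosen block. Thus

B·λ_B ≤ nΛ + T·λ_T/⌊T/B⌋.

Letting T grow along a suitable subsequence gives λ_B ≤ λ\* + nΛ/B ≤ (1+τ/2)λ\*.

For a positive probability vector y on the processors, set c_i = min_k y_kℓ_{ik}. Let 𝒫_y be our plan for B items with these costs, sending each filter to a minimizing processor. Let v(y) be its vector of expected loads per item. The plan attaining λ_B has cost at most Bλ_B under c. Hence y·v(y) ≤ ρλ_B.

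Run the Hedge algorithm [8] on the processors for J rounds. In round h, simulate 𝒫_{y^h} on a fresh block. Use its realized loads per item, z^h ∈ [0,nΛ]^P, as gains. The regret bound is

max_k Σ_h z^h_k ≤ Σ_h y^h·z^h + O(nΛ√(J log P)).

Apply Azuma's inequality to each of these P+1 sums. With probability at least 1−δ,

$$\max_k\frac1J\sum_h v_k(y^h)\ \le\ \rho\lambda_B+O\Big(n\Lambda\sqrt{\log(2P/\delta)/J}\Big).$$

A polynomial J makes the last term at most τ/(2P) ≤ τλ\*/2.

The final plan cuts the stream into blocks of B items. On each block it runs 𝒫_{y^h} from scratch, for a uniformly random h. By stationarity, its limiting congestion is at most (1+τ)ρλ\*. □

The blocks share no observations, so they can be processed concurrently. The benchmark r\* ranges over plans that handle items in order. We make no claim against plans that evaluate later items first.

## 8. LOWER BOUNDS

Call a plan *myopic* if it minimizes the expected cost of each item given everything it has seen.

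**PROPOSITION 14.** *There are stationary instances with one query and n+1 Boolean filters on which the myopic plan, and every plan that ignores earlier items, costs Ω(n/log n)·OPT for all T ≥ n.*

PROOF. Let n be large and p = ⌈2 ln n⌉/n. Take n unit-cost filters, each false with probability p. Between items, each is redrawn with probability 1/n and otherwise keeps its state. The last filter is always false and costs 1/(2p).

For one conjunction of independent filters, the optimal order is by increasing ratio of cost to probability of being false. This puts the last filter first. A plan that ignores earlier items therefore pays at least 1/(2p) per item in expectation. The myopic plan pays the same, since it never learns anything about the other filters.

Instead, retry a unit-cost filter that was found false on the previous item. If there was none, or it is now true, evaluate everything. After the first item this happens with probability at most (1−p)^n + 1/n ≤ 2/n, and it costs at most 2n. Hence OPT ≤ 2n + 5T. □

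On one processor, this is also a gap in throughput. For the final theorem we use the hardness of set cover.

**FACT 15** ([25]). *For some constant α > 0, the following is NP-hard. Given an integer k ≤ ν and a set system with at most ν elements and at most ν sets, distinguish the case that k sets cover all elements from the case that every cover needs more than αk log ν sets.*

**THEOREM 16.** *Unless NP ⊆ BPP, no randomized polynomial-time online plan has ratio o(log² n) for time-varying chains. This holds even with unit costs, two-state filters and a fixed set of m ≤ n queries.*

PROOF. We adapt the tree construction of Feige and Korman [19]. Take an instance from Fact 15 in which every element lies in some set. Build a complete binary tree with T = ⌈log₂ ν⌉ levels, which has fewer than 2ν nodes. Choose a uniformly random root-to-leaf path v_1,…,v_T. Put p = 1/(3νT).

Create the following filters and queries.

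- For each leaf z and set S, there are D *copies* of (z,S). Each is false with probability p on item 1 and never changes.
- Each node v has a *switch*, which is true on item t exactly when v = v_t. The path enters the instance only through the transition matrices of the switches.
- For each node v and element e, there is a query. It contains the switch of v and all copies of pairs (z,S) with z in the subtree of v and e ∈ S.

Call a realization *bad* if some pair has no false copy. This has probability at most ν²(1−p)^D. Choose D ≥ 2ν² polynomial in ν and large enough that this probability is at most 1/(Tn). Then m ≤ n and log n = Θ(log ν).

Run an online plan of ratio ρ, and let Φ be the number of distinct false copies it discovers.

Suppose k sets form a cover. A plan that knows the path can search for a false copy of (v_T,S) for each set S in the cover, at expected cost at most k/p. On each item it evaluates these copies and all the switches. If a search fails, it evaluates everything. Thus OPT ≤ k/p + 3νT + 1 ≤ 3k/p for every path. Each first evaluation of a copy is false with probability p, independently of the past. Therefore E[Φ] ≤ 3ρk.

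Now suppose every cover needs more than αk log ν sets. Condition on a realization of the copies that is not bad. On item t, all queries of v_t are false while its switch is true. So the plan must exhibit more than αk log ν false copies in the subtree of v_t.

For t < T, the plan does not yet know v_{t+1}. In expectation, half of these copies lie outside the subtree of v_{t+1}. The copies counted in this way for different t are distinct. The realization is not bad with probability at least 1/2, so

E[Φ] ≥ (T−1)·αk·log ν / 4.

If ρ = o(log² n), this is more than twice 3ρk for all large ν. Since 0 ≤ Φ ≤ n, polynomially many simulations distinguish the two cases with high probability. □
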